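# A SHORT PROOF OF GLOBAL CONVERGENCE OF RELAXED INEXACT NEWTON METHODS ON A COMPACT LEVEL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lužanin gave explicit ranges for the forcing terms $\eta_k$ and relaxation parameters $t_k$ in which a preconditioned inexact Newton method converges to the only solution in the initial level set and eventually admits full steps. This path-connected set is assumed to be compact, and the Jacobian on it to be nonsingular and to satisfy an affinely invariant Lipschitz condition. We derive the whole theorem, with its original constants, from one Taylor estimate along a segment. The same estimate gives existence and uniqueness of the solution, so neither the Newton path nor the inverse function theorem is needed. The bound on the rate of convergence is also improved.

*AMS Mathematics Subject Classification (2020):* 65H10

*Key words and phrases:* Nonlinear equations; Inexact Newton methods; Level set; Global convergence

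## 1. Introduction

Let $D\subset R^n$ be open, and let $F:D\to R^n$ be differentiable with Jacobian $\mathcal J$. We are concerned with the system

$$F(x)=0. \tag{1.1}$$

Newton's method obtains its correction from the linear system $\mathcal J(x^k)s=-F(x^k)$. The inexact methods of Dembo, Eisenstat and Steihaug [4] accept any correction whose relative residual in this system is at most a *forcing term* $\eta_k$. Far from a solution, the correction is usually shortened by a *relaxation parameter* $t_k$; see Bank and Rose [1] and Eisenstat and Walker [6]. Lužanin [8] studied the following version, with a fixed nonsingular preconditioner $A\in R^{n\times n}$.

**Algorithm 1:** Start from $x^0\in D$. For $k=0,1,\dots$

Step 1: Choose $\eta_k\ge0$ and a vector $s^k$ with

$$\|A(\mathcal J(x^k)s^k+F(x^k))\|\le\eta_k\|AF(x^k)\|. \tag{1.2}$$

Step 2: Choose $t_k$ and put $x^{k+1}=x^k+t_ks^k$.

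Under assumptions A1–A3 below, the main theorem of that paper [8, Theorem 5] gives ranges for $\eta_k$ and $t_k$ which ensure convergence without backtracking. Its proof, the only one known to us, has three parts. A theorem quoted from Bus [2] supplies the Newton path, defined by $F(p(t))=(1-t)F(x)$, and the uniqueness of the solution. A two-parameter homotopy between this path and the segment $x+ts$ then gives a cubic bound on the residual. Finally, the cubic is estimated by a case analysis.

We replace all three parts by a quadratic bound along the segment, used twice. Applied to the exact Newton correction with a small fixed parameter, it yields a continuous map of the level set onto the set of solutions in it. The latter set is therefore nonempty and connected, and hence a single point. Applied to the correction (1.2), the bound turns out to cover the entire range of $t_k$ allowed in [8].

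Quadratic bounds of this type are classical; see [1], Deuflhard [5, Chapter 3] and Potschka [10, Lemma 7], where the hypotheses and step rules are different. Polyak and Tremba [9, Theorem 1] use a small fixed parameter to prove that a solution exists in a ball. Uniqueness is usually a separate matter, treated by lifting paths and homotopies or by the Newton flow, as in De Marco, Gorni and Zampieri [3]. Our argument is a discrete form of the flow argument, and the idea of retracting onto a zero set along a descent flow appears in Łojasiewicz [7]. The advantage of the discrete form is that no flow has to be constructed, continued, or shown to depend continuously on its starting point.

Section 2 contains the complete proof, which uses none of the cited results. Section 3 comments on the choice of parameters.

## 2. Global convergence of the relaxed inexact Newton method

**Preliminaries.** As in [8], vectors carry the Euclidean norm and matrices the Frobenius norm.

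**Definition 1.** *For $x\in D$, the **level set** $L(x,A)$ consists of the points that can be joined to $x$ by a path in $\{y\in D:\|AF(y)\|\le\|AF(x)\|\}$.*

We fix $x^0\in D$ and write $L=L(x^0,A)$. The assumptions of [8] are:

A1: $L$ is compact.

A2: $\mathcal J$ is continuous and nonsingular on $L$.

A3: For some $q>0$ and all $x,y\in L$, $\ \|\mathcal J(x)^{-1}\mathcal J(y)-I\|\le q\|x-y\|$.

Openness of $D$ enters [8] through its Theorem 1. It cannot be omitted, as $F(x)=x$ on $D=[1,2]$ shows.

For $x\in L$ put

$$\beta(x)=\sup_{y\in L(x,A)}\|\mathcal J(y)^{-1}F(x)\|,\qquad \kappa(x)=\|A\mathcal J(x)\|\,\|(A\mathcal J(x))^{-1}\|.$$

If $F(x)\ne0$ and the forcing term $\eta$ used at $x$ satisfies $\kappa\eta<1$, define, omitting the argument $x$,

$$a_0=\frac{\kappa(1+\kappa\eta)}2,\qquad a_1=\frac{1+2\eta+2\kappa\eta^2}{1+\kappa\eta},\qquad a_2=\frac{1-\kappa\eta}{a_0},\qquad \xi=\frac{-a_1+\sqrt{a_1^2+4a_2}}{2q\beta}.$$

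Thus $u=q\beta\xi$ is the positive root of

$$u(u+a_1)=a_2. \tag{2.1}$$

We write $G=AF$ and $G'=A\mathcal J$. By A1 and A2, some constant $M$ bounds both $\|G'(x)\|$ and $\|G'(x)^{-1}\|$ on $L$. For $x,y\in L$ we have $x\in L(x,A)\subset L$ and $\mathcal J(y)^{-1}F(x)=G'(y)^{-1}G(x)$. Hence

$$\|G'(x)^{-1}G(x)\|\le\beta(x)\le M\|G(x)\|,\qquad 1\le\kappa(x)\le M^2. \tag{2.2}$$

Since $G'(y)-G'(x)=G'(x)(\mathcal J(x)^{-1}\mathcal J(y)-I)$, assumption A3 gives

$$\|G'(y)-G'(x)\|\le q\|G'(x)\|\,\|y-x\|. \tag{2.3}$$

**2.1 Auxiliary theorems.** We begin with the estimate for a single step. The assumptions hold only on $L$, so we must also show that the step stays there.

**Theorem 1.** *Assume A1–A3. Let $x\in L$ with $F(x)\neq0$, and let $s\in R^n$, $\eta\in[0,1)$ and $\lambda>0$ satisfy*

$$\|G(x)+G'(x)s\|\le\eta\|G(x)\|,\qquad \frac{\lambda q}2\|G'(x)\|\,\|s\|^2\le(1-\eta)\|G(x)\|. \tag{2.4}$$

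*Then, for $0\le t\le\min(1,\lambda)$, the point $x+ts$ lies in $L$ and*

$$\|G(x+ts)\|\le\Big(1-(1-\eta)\,t\Big(1-\frac t\lambda\Big)\Big)\|G(x)\|. \tag{2.5}$$

*Proof.* Since $L$ is closed, there is a largest $T\in[0,\min(1,\lambda)]$ such that $x+ts\in L$ for all $t\in[0,T]$. For these $t$,

$$G(x+ts)=(1-t)G(x)+t\big(G(x)+G'(x)s\big)+\int_0^t\big(G'(x+\tau s)-G'(x)\big)s\,d\tau .$$

By (2.3), the integral has norm at most $\frac12qt^2\|G'(x)\|\,\|s\|^2$. So (2.4) gives (2.5) on $[0,T]$.

Suppose that $T<\min(1,\lambda)$. For all $t>T$ close enough to $T$, we have $x+ts\in D$ and $\|G(x+ts)\|<\|G(x)\|$. If $T>0$, the inequality follows from (2.5) at $T$ and continuity. If $T=0$, it follows from differentiability at $x$, which gives

$$\|G(x+ts)\|\le(1-(1-\eta)t)\|G(x)\|+o(t).$$

The segment joins these points to $x\in L$ within $\{y\in D:\|G(y)\|\le\|G(x^0)\|\}$, so they belong to $L$. This contradicts the maximality of $T$. □

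Existence and uniqueness follow by applying this estimate at all points of $L$ at once.

**Theorem 2.** *Under A1–A3, the system (1.1) has exactly one solution in $L$.*

*Proof.* Let $Z=\{x\in L:F(x)=0\}$, and choose $\lambda\in(0,1]$ with $\lambda qM^3\|G(x^0)\|\le2$. At every $x\in L$, the Newton correction $s(x)=-G'(x)^{-1}G(x)$ has norm at most $M\|G(x)\|$, so it satisfies (2.4) with $\eta=0$. The continuous map

$$\Phi(x)=x+\frac\lambda2\,s(x)$$

fixes each point of $Z$. By Theorem 1, it maps $L$ into $L$, and $\|G(\Phi(x))\|\le\rho\|G(x)\|$ with $\rho=1-\lambda/4$. Its iterates therefore satisfy

$$\|\Phi^{j+1}(x)-\Phi^j(x)\|\le M\|G(\Phi^j(x))\|\le M\rho^j\|G(x^0)\|,\qquad x\in L.$$

Hence $\Phi^j$ converges uniformly to a continuous map $P:L\to L$ which takes its values in $Z$ and fixes each point of $Z$. It follows that $Z=P(L)$ is nonempty and connected.

Each $z\in Z$ is isolated in $Z$, because $F(z+h)=\mathcal J(z)h+o(\|h\|)$ and $\mathcal J(z)$ is nonsingular. So $Z$ is a single point. □

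**2.2 Main theorem.** The hypotheses and assertions (i)–(iii) below are those of [8, Theorem 5].

**Theorem 3.** *Assume A1–A3, and let $\theta>1$ and $\alpha$ be constants. Suppose that at every step of Algorithm 1 we have $F(x^k)\ne0$ and*

$$\eta_k\,\kappa(x^k)<\frac1\theta, \tag{2.6}$$

$$0<\alpha\le\min(1,\alpha_k),\qquad\text{where }\ \alpha_k=\frac{\theta-1}{4.5\,q\beta(x^k)\kappa(x^k)(1+\theta)}, \tag{2.7}$$

*and that $t_k$ is chosen in the interval*

$$\alpha\le t_k\le\min(1,\xi(x^k)-\alpha). \tag{2.8}$$

*Then:*

*(i) the iteration is well defined (in particular, the interval (2.8) is never empty), and all $x^k$ lie in $L$;*

*(ii) $x^k$ converges to the unique solution $x^*$ of (1.1) in $L$;*

*(iii) the value $t_k=1$ satisfies (2.8) for all sufficiently large $k$.*

*Moreover, for every $k$,*

$$\|AF(x^{k+1})\|\le\Big(1-\frac\alpha2\Big(1-\frac1\theta\Big)\Big)\|AF(x^k)\|. \tag{2.9}$$

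*Proof.* Suppose that $x^k\in L$, as is the case for $k=0$. Step 1 can be carried out, since the exact Newton correction satisfies (1.2). We omit the argument $x^k$ and write $s=s^k$, $\eta=\eta_k$ and $u=q\beta\xi$. Note that $\eta\le\kappa\eta<1/\theta<1$.

We first check that the interval (2.8) is nonempty. We have $a_1=2\eta+(1+\kappa\eta)^{-1}<3$ and $u^2\le a_2\le2$, so $u+a_1<4.5$. By (2.1) and (2.6),

$$4.5\,u>a_2=\frac2\kappa\cdot\frac{1-\kappa\eta}{1+\kappa\eta}>\frac2\kappa\cdot\frac{\theta-1}{\theta+1}.$$

Consequently

$$\xi(x^k)>2\alpha_k\ge2\alpha, \tag{2.10}$$

and the interval contains $\alpha$.

Next we show that (2.4) holds with $\lambda=\xi$. Its first inequality is (1.2). For the second, write $s=(G')^{-1}(r-G)$, where $\|r\|\le\eta\|G\|$. By (2.2), $\|(G')^{-1}G\|\le\beta$, and hence $\|G\|\le\|G'\|\beta$. This gives two bounds,

$$\|s\|\le(1+\eta)\|(G')^{-1}\|\,\|G\|,\qquad \|s\|\le(1+\kappa\eta)\beta ,$$

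whose product yields

$$\frac{\xi q}2\|G'\|\,\|s\|^2\le(1+\eta)\,a_0u\,\|G\|.$$

Now $u\le a_2/a_1$ by (2.1), and $a_1\ge(1+\eta)^2/(1+\kappa\eta)$ because $\kappa\ge1$. Therefore

$$(1+\eta)\,a_0u\le\frac{(1+\eta)(1-\kappa\eta)}{a_1}\le\frac{1-\kappa^2\eta^2}{1+\eta}\le1-\eta, \tag{2.11}$$

which proves (2.4).

Theorem 1 now gives $x^{k+1}\in L$, and (i) follows by induction. The numbers $t_k$ and $\xi-t_k$ are both at least $\alpha$, and one of them is at least $\xi/2$. Thus $t_k(1-t_k/\xi)\ge\alpha/2$, and (2.5) gives (2.9).

By (2.9), $G(x^k)\to0$. Every accumulation point of $\{x^k\}$ is therefore the solution $x^*$ of Theorem 2. Since $L$ is compact, this proves (ii).

Finally, (2.2) gives $\beta(x^k)\kappa(x^k)\le M^3\|G(x^k)\|\to0$, so $\alpha_k\to\infty$. By (2.10), $\xi(x^k)\to\infty$, which proves (iii). □

The estimate corresponding to (2.9) in [8, (2.38)] has $\alpha^2/4$ in place of $\alpha/2$. The following example shows that the linear dependence on $\alpha$ is of the right order.

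**Example 1.** Take $F(x)=x$ on $R$, $A=1$ and $x^0=1$. Then $L=[-1,1]$, $\kappa=1$ and $\beta(x)=|x|$. Assumption A3 holds with $q=(\theta-1)/(4.5(1+\theta))$, and then (2.7) allows every $\alpha\in(0,1]$. With $\eta_k=\eta\in(0,1/\theta)$, $s^k=-(1-\eta)x^k$ and $t_k=\alpha$, we get $x^{k+1}=(1-\alpha(1-\eta))x^k$. Letting $\eta$ approach $1/\theta$ shows that $\alpha/2$ in (2.9) cannot be replaced by any number greater than $\alpha$.

## 3. Applications and summary

Although condition (2.7) refers to all the iterates, it can be met in advance. By (2.2), it is enough to take

$$0<\alpha\le\min\Big(1,\frac{\theta-1}{4.5\,qM^3\|AF(x^0)\|(1+\theta)}\Big).$$

Theorem 1 also gives a choice of $t_k$ which involves neither $\beta$ nor $\kappa$. Assume A1–A3, and replace (2.6) by the weaker condition $\eta_k\le\bar\eta<1$. As long as $F(x^k)\ne0$, we have $s^k\ne0$ by (1.2), and we may put

$$t_k=\min\Big(1,\frac{\lambda_k}2\Big),\qquad \lambda_k=\frac{2(1-\eta_k)\|AF(x^k)\|}{q\|A\mathcal J(x^k)\|\,\|s^k\|^2}. \tag{3.1}$$

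This is an inexact analogue of the rule in [9, Algorithm 3]. Theorem 1 with $\lambda=\lambda_k$ keeps the iterates in $L$. Together with $\|s^k\|\le2M\|G(x^k)\|$, it gives

$$\|G(x^{k+1})\|\le\Big(1-\frac{(1-\bar\eta)t_k}2\Big)\|G(x^k)\|,\qquad \lambda_k\ge\frac{1-\bar\eta}{2qM^3\|G(x^k)\|}.$$

Hence the $t_k$ are bounded away from zero, and the residuals decrease geometrically. By Theorem 2 and compactness, the iteration either reaches $x^*$ in finitely many steps or converges to it with $t_k=1$ for all large $k$.

In summary, Theorem 1 is the only analytic estimate that the theorem of [8] requires. Connectedness of the level set turns it into existence and uniqueness, and the scalar inequalities (2.10) and (2.11) fit it to the prescribed parameters.
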